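# Von Neumann Kernel Learning with Many Unlabeled Points: A Sharp Threshold and a Contrastive-Loss Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel matrix can be learned by projecting an input kernel onto pairwise distance constraints in the LogDet or the von Neumann divergence. In this paper, we ask how many constraints are needed before the projection affects the points that are not constrained. For LogDet, a number independent of the number of points $n$ suffices. We show that for the von Neumann divergence the answer is governed by the logarithms of the eigenvalues of the input kernel. For a Gaussian kernel in dimension $d\ge2$, the threshold is $n^{1-1/d}/\log n$, and on the line it is $\log\log n$. Below the threshold, the learned distances are asymptotically those of the input. For a class of kernels that includes the Gaussian kernel with $d\ge 2$, we also determine the solution at the threshold: the hard constraints turn into a contrastive loss with explicit weights.

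**Keywords:** kernel learning, Bregman divergences, semi-supervised learning, sample complexity, contrastive loss

## 1. Introduction

Supervision in machine learning often concerns only a small part of the data. In transductive kernel learning, we have a kernel matrix $X_0$ over $n$ points, along with bounds on the distances between $m$ pairs of them. Kulis, Sustik and Dhillon (2009) compute the matrix nearest to $X_0$ that respects these bounds, in either the LogDet or the von Neumann divergence. Their two algorithms have the same asymptotic cost per projection and perform similarly in most of their experiments.

The purpose of the constraints is to improve the distances between all the other points. This paper asks whether they do so when $n$ is much larger than $m$. There is a reason for doubt, since the optimizer can satisfy a constraint by moving its two endpoints and leaving everything else in place. The von Neumann divergence charges only logarithmically for such a move, however smooth the input kernel is.

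We show that the relevant quantity is the *logarithmic rank*

$$\Lambda=\operatorname{tr}R,\qquad R=\big(I-\log(X_0/n)\big)^{-1}.$$

Under two spectral conditions, the von Neumann method learns a target from random pairs if and only if $m/\Lambda\to\infty$ (Corollary 11). When $m/\Lambda\to0$, it essentially returns its input. For Gaussian kernels we find the threshold in every dimension (Theorem 12). It always tends to infinity, so any fixed amount of supervision is erased by adding enough unlabeled points. This happens on problems that LogDet learns from a bounded number of constraints.

Our main result, Theorem 10, identifies the learned kernel when $m$ is of order $\Lambda$. The random problem with hard constraints has asymptotically the same solution as the deterministic problem

$$\operatorname*{minimize}_{X\succeq0}\quad D_{vN}(X,X_0)+\frac m{n^2}\sum_{i,j}\frac{v_{ij}(X)^2}{R_{ii}+R_{jj}},$$

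where $v_{ij}(X)$ is the amount by which the unsquared distance between $i$ and $j$ violates its bound. For similarity and dissimilarity constraints, this penalty is a weighted form of the contrastive loss of Hadsell et al. (2006). For equality constraints, it is a weighted stress function of multidimensional scaling (Kruskal, 1964). As an application, we analyze a proposal that Kulis et al. (2009, Section 6.5) left for future work, in which a low-rank input kernel is padded on its null space.

## 2. Background and Related Work

In this section, we review the two lines of work closest to ours.

### 2.1 Kernel Learning with Matrix Divergences

Tsuda et al. (2005) used the von Neumann divergence to learn kernel matrices. Kulis et al. (2009) added the LogDet divergence and extended both to singular matrices. Davis et al. (2007) and Jain et al. (2012) showed that the LogDet problem is equivalent to learning a linear transformation of feature space, so that unconstrained points play no role in it. Jain et al. also apply other regularizers to the transformation. That is a different problem from applying the von Neumann divergence to the kernel matrix, which is the problem studied here.

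Generalization bounds for kernel and metric learning appear in Lanckriet et al. (2004) and Verma and Branson (2015), among others. We know of no earlier analysis of how the von Neumann solution depends on the number of unlabeled points.

### 2.2 Learning with Many Unlabeled Points

Nadler et al. (2009) observed that graph Laplacian interpolation degenerates into spikes when the unlabeled sample grows and the labels stay fixed. Stronger smoothness penalties can prevent this (Slepčev and Thorpe, 2017; Dunlop et al., 2018). Closest to our work, Calder et al. (2020) locate the critical labeling rate for Laplacian learning, proving degeneracy below it and consistency above it. Our problem has a matrix variable and a non-quadratic objective, it degenerates even for analytic kernels, and we also obtain the limit at the critical rate.

The principle that many small hard obstacles act as a soft penalty comes from the theory of perforated domains (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). A related effect in regression is the self-induced regularization of minimum-norm interpolants (Bartlett et al., 2021).

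## 3. Optimization Framework

We first state the problem, and then collect three properties used throughout the paper.

### 3.1 Problem Description

The von Neumann and LogDet divergences are

$$D(X,X')=\operatorname{tr}(X\log X-X\log X'-X+X'),$$
$$D_{\ell d}(X,X')=\operatorname{tr}(XX'^{-1})-\log\det(XX'^{-1})-n.$$

When $X'$ is singular, both are computed on its range, and they are infinite unless this range contains that of $X$ (Kulis et al., 2009, Section 4).

Let $X_0\succeq0$ be a nonzero $n\times n$ matrix with diagonal entries at most 1. For a pair $p=(i,j)\in\{1,\dots,n\}^2$, put $z_p=\boldsymbol e_i-\boldsymbol e_j$. The distance of this pair under $X$ is $\rho_p(X)=(z_p^TXz_p)^{1/2}$.

Each pair has a closed interval $I_p\subseteq[0,\infty)$ of acceptable distances, which may be unbounded or a single point. We assume throughout that there is a *target* $X_*\succeq0$ such that $\rho_p(X_*)\in I_p$ for all $p$, the range of $X_*$ lies in that of $X_0$, and the diagonal entries of $X_*$ are at most a fixed constant $B\ge1$.

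We draw $m\geq1$ pairs $p_1,\dots,p_m$ independently and uniformly. The learned kernel is the unique solution

$$\hat X=\operatorname{argmin}\{D(X,X_0):\ X\succeq0,\ \rho_{p_k}(X)\in I_{p_k}\text{ for }1\le k\le m\}.\tag{1}$$

Write $\mathbb E_p$ for the average over all $n^2$ pairs, and define

$$v_p(X)=\operatorname{dist}(\rho_p(X),I_p),\qquad \operatorname{err}(X)=\mathbb E_pv_p(X),\qquad \delta(X,X')^2=\mathbb E_p\big(\rho_p(X)-\rho_p(X')\big)^2.$$

Note that $|\operatorname{err}(X)-\operatorname{err}(X')|\le\delta(X,X')$.

We often work with a factor $Y$ of $X=YY^T$, with rows $y_i$, and then write $v_p(Y)$ for $v_p(YY^T)$. Let $\|Y\|^2=\frac1n\sum_i|y_i|^2$. Since $\mathbb E_pz_pz_p^T\preceq\frac2nI$,

$$\mathbb E_p|Y^Tz_p|^2\le2\|Y\|^2,\qquad \delta(YY^T,Y'Y'^T)\le\sqrt2\,\|Y-Y'\|.\tag{2}$$

Comparison with the target gives

$$v_p(Y)\le|Y^Tz_p|+2\sqrt B.\tag{3}$$

### 3.2 The Logarithmic Rank

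Let $\theta_1\ge\theta_2\ge\cdots$ be the nonzero eigenvalues of $X_0/n$. Their sum is at most 1, so $\theta_j\le1/j$. On the range of $X_0$ define

$$H=I-\log(X_0/n),\qquad R=H^{-1},$$

and extend both by zero. The eigenvalues of $H$ on this range are $h_j=1+\log(1/\theta_j)\ge1$. Set

$$\Lambda=\sum_j\frac1{h_j},\qquad L=\max_jh_j,\qquad Z_\beta=\sum_j\theta_j^\beta.$$

If $X_0$ is positive definite, then $\Lambda\ge n/L$. For $Y$ with columns in the range of $X_0$, define the normalized divergence and the *energy* by

$$\mathcal D(Y)=\tfrac1nD(YY^T,X_0),\qquad \mathcal E(Y)=\tfrac1n\operatorname{tr}(Y^THY)\ge\|Y\|^2.$$

Asymptotic statements refer to a sequence of instances with $n\to\infty$, and $o_P(1)$ denotes a quantity that tends to zero in probability. We will use two conditions on such a sequence.

- **(A1)** For every $\beta>0$, $Z_\beta$ is bounded in $n$.
- **(A2)** $X_0$ is positive definite, $\Lambda\to\infty$, and $L\Lambda=O(n)$.

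The first says that the eigenvalues decay faster than every power. The second says that the bound $\Lambda\ge n/L$ is tight up to a constant.

### 3.3 Properties

**Lemma 1** *For positive semidefinite $X$ and $X'$, we have $\delta(X,X')^2\le2D(X,X')/n$.*

**Proof** We may assume that the divergence is finite. Let $X$ and $X'$ have eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ on the range of $X'$. By Kulis et al. (2009, Theorem 6),

$$D(X,X')=\sum_{i,j}(u_i^Tu_j')^2\big(\lambda_i\log(\lambda_i/\lambda_j')-\lambda_i+\lambda_j'\big).$$

Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, this is at least $n\|X^{1/2}-X'^{1/2}\|^2$. Now apply (2). ■

The next lemma says that the divergence is the energy plus a term that is insensitive to small displacements. Part (b) is a form of the known continuity of entropy under an energy bound (see Winter, 2016).

**Lemma 2** *(a) For $0<\beta<1$, we have $(1-\beta)\mathcal E(Y)\le\mathcal D(Y)+eZ_\beta$.*

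*(b) Assume (A1) and fix $E$. For $\mathcal E(Y),\mathcal E(Y')\le E$, the difference*

$$\big(\mathcal D(Y)-\mathcal E(Y)\big)-\big(\mathcal D(Y')-\mathcal E(Y')\big)$$

*tends to zero as $\|Y-Y'\|\to0$, uniformly in $n$, $Y$ and $Y'$.*

**Proof** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $YY^T/n$ on the range of $X_0$, and let $\eta(\lambda)=2\lambda-\lambda\log\lambda$. Expanding the divergence gives

$$\mathcal D(Y)=\mathcal E(Y)-\sum_j\eta(\lambda_j)+\tfrac1n\operatorname{tr}X_0.$$

Maximizing $\eta(\lambda)-\beta h_j\lambda$ over $\lambda$ shows that $\eta(\lambda)\le\beta h_j\lambda+e\theta_j^\beta$. The trace rearrangement inequality gives $\sum_jh_j\lambda_j\le\mathcal E(Y)$. Summing over $j$ proves (a).

For (b), take an integer $j_0\ge E$. For $j>j_0$ we have $\lambda_j\le E/j\le1$, so

$$0\le\sum_{j>j_0}\eta(\lambda_j)\le\beta E+e\,j_0^{-\beta/2}Z_{\beta/2}.$$

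The same holds for $Y'$. This bound can be made arbitrarily small by choosing first $\beta$ and then $j_0$. For the remaining $j_0$ terms, use the uniform continuity of $\eta$ on $[0,E]$ and the singular value bound $|\sqrt{\lambda_j}-\sqrt{\lambda_j'}|\le\|Y-Y'\|$. ■

We recall two standard facts (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). Let $\sigma_k$ be independent uniform signs. *Symmetrization* states that, for independent identically distributed $\xi_k$ and either choice of sign,

$$\mathbb E\sup_f\ \pm\sum_k\big(f(\xi_k)-\mathbb Ef(\xi_k)\big)\le2\,\mathbb E\sup_f\sum_k\sigma_kf(\xi_k).$$

*Contraction* states that, for a bounded set $A\subset\mathbb R^m$ and $c$-Lipschitz functions $\varphi_k$,

$$\mathbb E\sup_{x\in A}\sum_k\sigma_k\varphi_k(x_k)\le c\,\mathbb E\sup_{x\in A}\sum_k\sigma_kx_k.$$

From now on, we abbreviate a subscript $p_k$ to $k$.

**Lemma 3** *Let $\Pi$ be a spectral projector of $X_0$ onto a subspace of its range, and let each $\varphi_p$ be $c$-Lipschitz. With the supremum taken over all $Y$ such that $\Pi Y=Y$ and $\mathcal E(Y)\le E$,*

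$$\mathbb E\sup_Y\Big[\mathbb E_p\varphi_p(|Y^Tz_p|)-\frac1m\sum_k\varphi_k(|Y^Tz_k|)\Big]\le2c\sqrt{\frac{\pi E\operatorname{tr}(\Pi R)}m}.$$

**Proof** By symmetrization and contraction, the left side is at most $\frac{2c}m\mathbb E\sup_Y\sum_k\sigma_k|Y^Tz_k|$. For a standard Gaussian vector $g$, we have $|Y^Tz|=\sqrt{\pi/2}\,\mathbb E_g|z^TYg|$, and $f=Yg$ satisfies $\mathbb E_gf^THf\le nE$. Hence

$$\sum_k\sigma_k|Y^Tz_k|\le\sqrt{\pi nE/2}\ \sup\Big\{\sum_k\sigma_k|z_k^Tf|:\ \Pi f=f,\ f^THf\le1\Big\}.$$

By contraction again, the expectation of the last supremum is at most

$$\mathbb E\Big|(\Pi R)^{1/2}\sum_k\sigma_kz_k\Big|\le\sqrt{2m\operatorname{tr}(\Pi R)/n}.$$

Multiplying the factors gives the result. ■

## 4. The Number of Constraints

In this section, we prove bounds that hold for every finite $n$. The first shows that far fewer than $n/L$ constraints have almost no effect, however they are chosen.

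**Theorem 4** *Let $X_0$ be positive definite, and put $C_B=2(3+B+B\log B)$. For every choice of $m$ pairs,*

$$D(\hat X,X_0)\le C_B\,mL\qquad\text{and}\qquad\delta(\hat X,X_0)^2\le2C_B\,\frac{mL}n.$$

**Proof** Let $S$ be the set of the $s\le2m$ constrained points, and let $T$ be its complement. For an $s\times s$ matrix $M\succeq0$, define

$$F(M)=D\big(M\oplus(X_0)_{TT},X_0\big)=F(0)+\operatorname{tr}M\big(\log M-(\log X_0)_{SS}-I\big).$$

The eigenvalues of $X_0$ and of $(X_0)_{SS}$ lie in $[ne^{1-L},n]$, and those of $(X_*)_{SS}$ are at most $Bn$. Therefore

$$F((X_0)_{SS})\ge F(0)-sL,\qquad F((X_*)_{SS})\le F(0)+Bs(L+\log B).$$

Let $P$ be the coordinate projector onto $S$, and let $U=I-2P$. Then $(X_0)_{SS}\oplus(X_0)_{TT}=\frac12(X_0+UX_0U)$. By convexity, and because $UX_0U$ has the same spectrum as $X_0$,

$$F((X_0)_{SS})\le\tfrac12D(UX_0U,X_0)=\tfrac12\operatorname{tr}\big((UX_0U-X_0)H\big)=2\operatorname{tr}(PX_0PH)-2\operatorname{tr}(PX_0H).$$

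Since $X_0H\succeq0$, this is at most $2sL$. It follows that $F((X_*)_{SS})\le3sL+Bs(L+\log B)\le C_BmL$. The matrix $(X_*)_{SS}\oplus(X_0)_{TT}$ is feasible for (1), which proves the first bound. Lemma 1 gives the second. ■

In the other direction, far more than $\Lambda$ random constraints suffice whenever some $Z_\beta$ with $\beta<1$ is bounded.

**Theorem 5** *If $D(X_*,X_0)\le an$, then for every $0<\beta<1$,*

$$\mathbb E\operatorname{err}(\hat X)\le2\sqrt{\frac{\pi(a+eZ_\beta)}{1-\beta}\cdot\frac\Lambda m}.$$

**Proof** The target is feasible, so $\mathcal D(\hat X^{1/2})\le a$. By Lemma 2(a), the energy of $\hat X^{1/2}$ is at most $(a+eZ_\beta)/(1-\beta)$. Apply Lemma 3 with $\Pi$ the projector onto the range of $X_0$ and $\varphi_p(x)=\operatorname{dist}(x,I_p)$. The sample average vanishes at $\hat X$. ■

For an input of rank $r$ we have $\Lambda\le r$ and $Z_\beta\le r$, so this bound does not involve $n$. For LogDet, a standard argument gives such a bound for every input kernel. We include it for comparison.

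**Proposition 6** *If $D_{\ell d}(X_*,X_0)\le a$, then the solution of (1) with $D_{\ell d}$ in place of $D$ has expected error at most $\sqrt{8(2a+1)}\,m^{-1/4}$.*

**Proof** Write the solution as $X_0^{1/2}(I+W)X_0^{1/2}$, with $W$ supported on the range of $X_0$. The eigenvalues $w$ of $W$ satisfy $\sum(w-\log(1+w))\le a$. Since $w-\log(1+w)\ge w^2/(2+2|w|)$, we obtain $\|W\|_F^2\le2a(1+\|W\|_F)$, and so $\|W\|_F\le2a+1$.

The squared distance $\rho_p^2$ is an affine function of $W$ whose gradient has Frobenius norm at most 4. Symmetrization and contraction therefore bound the expectation of $\mathbb E_p\operatorname{dist}(\rho_p^2,\{t^2:t\in I_p\})$ by $8(2a+1)/\sqrt m$. This loss dominates $v_p^2$, and Jensen's inequality finishes the proof. ■

## 5. The Critical Regime

Throughout this section, we assume (A1), (A2) and $m=O(\Lambda)$. We motivate the limiting problem, and then prove matching upper and lower bounds on the optimal value of (1).

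### 5.1 Motivation

By Lemma 2, a small displacement of the features changes the divergence essentially only through the energy. The least-energy displacement that changes $y_i-y_j$ by a vector $a$ is a multiple of $Rz_pa^T$. Its energy is $|a|^2/(n\,z_p^TRz_p)$, and for most pairs $z_p^TRz_p$ is close to

$$r_p=R_{ii}+R_{jj}.$$

If the displacements for different constraints do not interact, their costs add. This suggests the objective

$$J(X)=D(X,X_0)+m\,\mathbb E_p\frac{v_p(X)^2}{r_p}.\tag{4}$$

For $I_p=[l,u]$, the derivative of $x\mapsto\operatorname{dist}(\sqrt x,I_p)^2$ is $1-l/\sqrt x$ below $l^2$, zero between $l^2$ and $u^2$, and $1-u/\sqrt x$ above $u^2$. It is nondecreasing, so the penalty in (4) is convex in $X$. Hence $J$ has a unique minimizer $X^\circ$.

The main difficulty is to exclude interactions, since the optimizer chooses the directions of all displacements after seeing the sample.

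### 5.2 Preliminary Estimates

Put $\mu=mL/n=O(1)$. Since $L\ge\log n$, we have $m/n\to0$. Since $R_{ii}\ge1/L$, the weights $w_p=m/(nr_p)$ are at most $\mu/2$. Let $\mathcal P(Y)=\mathbb E_pw_pv_p(Y)^2$, so that $J(YY^T)/n=\mathcal D(Y)+\mathcal P(Y)$.

Let $\Pi_t$ project onto the eigenvectors with $h_j\le t$. Then $\Pi_t\preceq e^tX_0/n$ and $I-\Pi_t\preceq H/t$, so

$$(\Pi_t)_{ii}\le e^t/n,\qquad\|(I-\Pi_t)Y\|^2\le\mathcal E(Y)/t.\tag{5}$$

If $\mathcal E(Y)\le E$, every row of $\Pi_tY$ therefore has length at most $\sqrt{Ee^t}$. Put $M_t=4\sqrt B+4\sqrt{Ee^t}$. By (3), $v_p(Y)>M_t$ implies $v_p(Y)\le2|Y^T(I-\Pi_t)z_p|$. Thus (2) and (5) give

$$\mathbb E_p\big[v_p(Y)^2\,\mathbf 1\{v_p(Y)>M_t\}\big]\le8E/t.\tag{6}$$

Now set $\tau=\frac12\log\Lambda\to\infty$, $\Pi=\Pi_\tau$ and $R'=(I-\Pi)R$. Then $R'\preceq I/\tau$, $R'HR'=R'$ and $\operatorname{tr}(\Pi R)\le\sqrt\Lambda$. Define

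$$\omega_p=1-\frac{z_p^TR'z_p}{r_p}=\frac{(\Pi R)_{ii}+(\Pi R)_{jj}}{r_p}+\frac{2R'_{ij}}{r_p}.$$

We have $|\omega_p|\le1$, because $0\le z_p^TR'z_p\le2r_p$. By (5), the first fraction on the right is at most $L\sqrt\Lambda/n$. Since $R'^2\preceq R$, the average of $|R'_{ij}|/r_p$ over $j$ is at most $(nR_{ii})^{-1/2}\le\sqrt{L/n}$. Therefore (A2) yields

$$\max_i\frac1n\sum_j|\omega_{(i,j)}|=O(\Lambda^{-1/2}).\tag{7}$$

### 5.3 The Upper Bound

We first turn an arbitrary kernel into a feasible one at the cost predicted by (4).

**Lemma 7** *Let $Y$ be a deterministic $n\times n$ matrix with $\mathcal E(Y)=O(1)$. There is a random variable $T\ge0$ with $\mathbb ET\le\mathcal P(Y)+o(1)$ such that*

$$\mathcal D(\hat X^{1/2})\le\mathcal D(Y)+T+o_P(1).$$

**Proof** Write $v_p=v_p(Y)$. By (3), $v_p^2=O(1+|y_i|^2+|y_j|^2)$. Hence $\mathbb E_pv_p^2=O(1)$, and (7) with the symmetry of $\omega$ gives $\mathbb E_p|\omega_p|v_p^2=o(1)$.

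For each pair, choose a vector $a_p$ with $|a_p|=v_p$ and $|Y^Tz_p+a_p|\in I_p$. Define

$$\Delta_k=R'z_ka_k^T/r_k,\qquad\Delta=\sum_k\Delta_k,\qquad T=\mathcal E(\Delta).$$

*The energy of $\Delta$.* The $\Delta_k$ are independent and identically distributed, and $\mathcal E(\Delta_k)=(1-\omega_k)w_kv_k^2/m$. For any vectors $\alpha_p$, (2) and Cauchy–Schwarz give $\|\mathbb E_pz_p\alpha_p^T\|_F^2\le\frac2n\mathbb E_p|\alpha_p|^2$. Taking $\alpha_p=a_p/r_p$, we find

$$m^2\mathcal E(\mathbb E\Delta_1)\le\frac{\mu^2}{2\tau}\mathbb E_pv_p^2=o(1).$$

Thus $\mathbb ET\le m\,\mathbb E\mathcal E(\Delta_1)+m^2\mathcal E(\mathbb E\Delta_1)\le\mathcal P(Y)+o(1)$.

The same bound holds for the energy of $\Delta^{(k)}=\Delta-\Delta_k$. Both matrices are annihilated by $\Pi$, so (5) shows that $\mathbb E\|\Delta\|^2$ and $\mathbb E\|\Delta^{(k)}\|^2$ are $o(1)$. The cross term with $Y$ is also small:

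$$\mathbb E\big|\tfrac1n\operatorname{tr}(Y^TH\Delta)\big|\le\mathbb E_pw_pv_p|Y^T(I-\Pi)z_p|=O(\tau^{-1/2}).$$

*Exact feasibility.* The residual of constraint $k$ is

$$b_k=a_k-\Delta^Tz_k=\omega_ka_k-(\Delta^{(k)})^Tz_k.$$

Since $\Delta^{(k)}$ is independent of $p_k$, (2) gives $\mathbb E|b_k|^2=o(1)$.

Call $p_k=(i,j)$ *isolated* if it shares no point with another sampled pair. If it is isolated, add $b_k$ to row $i$ of $Y+\Delta$; note that $b_k=0$ when $i=j$. Otherwise, replace rows $i$ and $j$ by the corresponding rows of $X_*^{1/2}$. The resulting matrix $Y'=Y+\Delta+\Gamma$ satisfies all $m$ constraints.

Given $p_k$, the probability that it is not isolated is at most $4m/n$. For an endpoint $i$ of $p_k$, row $i$ of $\Delta_k$ has length at most $2v_k$. If $p_k$ is not isolated, row $i$ of $\Gamma$ therefore has length at most $\sqrt B+|y_i|+2v_k$ plus the length of row $i$ of $\Delta^{(k)}$. Each endpoint is uniform and independent of $\Delta^{(k)}$. Using $H\preceq LI$, we obtain

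$$\mathbb E\,\mathcal E(\Gamma)\le\mu\cdot O\big(\mathbb E|b_1|^2+m/n+\mathbb E\|\Delta^{(1)}\|^2\big)=o(1).$$

We conclude that $\|Y'-Y\|=o_P(1)$ and $\mathcal E(Y')=\mathcal E(Y)+T+o_P(1)$, which is bounded in probability. Lemma 2(b) gives $\mathcal D(Y')=\mathcal D(Y)+T+o_P(1)$. Since $Y'$ is feasible, the lemma follows. ■

### 5.4 The Lower Bound

The following lemma controls the interactions between constraints for all choices of signs at once. Its proof uses decoupling and symmetrization, as in the cut-norm estimates of Rudelson and Vershynin (2007).

**Lemma 8** *Let $u_1,\dots,u_m$ be independent identically distributed vectors with $|u_k|^2\le2$ and $m\,\mathbb Eu_ku_k^T\preceq\gamma I$, where $\gamma\le1$. Then*

$$\mathcal N=\max_{s,s'\in[-1,1]^m}\sum_{k\ne l}s_ks_l'\,u_k^Tu_l$$

*satisfies $\mathbb E\mathcal N=O(m\sqrt\gamma)$.*

**Proof** Let $A$ be a uniformly random subset of $\{1,\dots,m\}$, and let $V=\{\sum_{l\notin A}s_l'u_l:|s_l'|\le1\}$. For $k\ne l$, the event $\{k\in A,\ l\notin A\}$ has probability $1/4$. Hence

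$$\mathcal N\le4\,\mathbb E_A\sup_{x\in V}\sum_{k\in A}|u_k^Tx|.$$

Condition on $A$ and on the $u_l$ with $l\notin A$. By symmetrization and contraction, the conditional expectation of the supremum is at most

$$\sqrt{m\gamma}\,\sup_{x\in V}|x|+2\sum_{l\notin A}\mathbb E\Big|\sum_{k\in A}\sigma_ku_k^Tu_l\Big|\le\sqrt{m\gamma}\,\sup_{x\in V}|x|+2m\sqrt{2\gamma}.$$

Every $x\in V$ has $|x|^2\le2m+\mathcal N$. Thus $\nu=\mathbb E\mathcal N/m$ satisfies $\nu\le4\sqrt{\gamma(2+\nu)}+8\sqrt{2\gamma}$, which implies $\nu=O(\sqrt\gamma)$. ■

**Lemma 9** *The matrix $Y=\Pi\hat X^{1/2}$ satisfies $\|\hat X^{1/2}-Y\|=o(1)$ and*

$$\mathcal D(Y)+\mathcal P(Y)\le\mathcal D(\hat X^{1/2})+o_P(1).$$

**Proof** By Theorem 4 and Lemma 2(a), $\mathcal E(\hat X^{1/2})$ is at most a deterministic constant $E$. Let $\Delta=\hat X^{1/2}-Y$. Then $\|\Delta\|^2\le E/\tau$ and $\mathcal E(\hat X^{1/2})=\mathcal E(Y)+\mathcal E(\Delta)$. By Lemma 2(b),

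$$\mathcal D(\hat X^{1/2})=\mathcal D(Y)+\mathcal E(\Delta)+o(1).$$

It remains to show that $\mathcal E(\Delta)\ge\mathcal P(Y)-o_P(1)$. Fix $t>0$, let $M=M_t$ be as in (6), and put

$$\bar v_p=\min(v_p(Y),M),\qquad Q=\frac1m\sum_kw_k\bar v_k^2.$$

*The sampled pairs.* Since $\hat X$ is feasible, $|\Delta^Tz_k|\ge\bar v_k$. Let $\xi_k$ be the vector of length $\sqrt{w_k}\,\bar v_k$ in the direction of $\Delta^Tz_k$, and let $u_k=R'^{1/2}z_k/\sqrt{r_k}$. Because $\Pi\Delta=0$, we have $\Delta^Tz_k=\sqrt{r_k}\,(H^{1/2}\Delta)^Tu_k$. Since $w_kr_k=m/n$, Cauchy–Schwarz gives

$$mQ\le\sum_k\sqrt{w_k}\,\xi_k^T\Delta^Tz_k\le\sqrt{m\,\mathcal E(\Delta)}\ \Big\|\sum_ku_k\xi_k^T\Big\|_F.\tag{8}$$

Here $|u_k|^2=1-\omega_k\le2$ and $m\,\mathbb Eu_ku_k^T\preceq(\mu/\tau)I$. Lemma 8 therefore gives $\mathbb E\mathcal N=o(m)$.

Grothendieck's inequality (Vershynin, 2018, Theorem 3.5.1) states that replacing the products $s_ks_l'$ by inner products of vectors of length at most 1 increases the maximum defining $\mathcal N$ by a factor of at most 2. Since $|\xi_k|^2\le\mu M^2$, we obtain

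$$\Big\|\sum_ku_k\xi_k^T\Big\|_F^2\le m(Q+\zeta),\qquad\zeta=\frac{\mu M^2}m\Big(\sum_k|\omega_k|+2\mathcal N\Big).$$

By (7), $\zeta=o_P(1)$. Now (8) gives $Q^2\le\mathcal E(\Delta)(Q+\zeta)$, and hence $\mathcal E(\Delta)\ge Q-\zeta$.

*All pairs.* The functions $\varphi_p(x)=w_p\min(\operatorname{dist}(x,I_p),M)^2$ are $\mu M$-Lipschitz and bounded by $\mu M^2$. Apply Lemma 3 to $\varphi_p-\varphi_p(0)$. The supremum in that lemma is then nonnegative, so Markov's inequality applies to it. Chebyshev's inequality controls the sample average of $\varphi_p(0)$. Together they bound $\mathbb E_pw_p\bar v_p^2-Q$ from above by a quantity whose order in probability is $\mu\Lambda^{1/4}/\sqrt m$. Since $\mu=O(m/\Lambda)$ and $m=O(\Lambda)$, this order is $O(\Lambda^{-1/4})$.

Combining the two parts with (6), we get $\mathcal E(\Delta)\ge\mathcal P(Y)-4\mu E/t-o_P(1)$. Since $t$ was arbitrary, the lemma follows. ■

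### 5.5 The Limiting Problem

We can now prove the main result.

**Theorem 10** *Assume (A1), (A2) and $m=O(\Lambda)$. Let $\hat X$ solve the constrained problem (1), and let $X^\circ$ minimize the penalized objective (4). Then, in probability,*

$$\delta(\hat X,X^\circ)\to0\qquad\text{and}\qquad\frac{D(\hat X,X_0)-J(X^\circ)}n\to0.$$

**Proof** Let $Y^\circ=(X^\circ)^{1/2}$. Since $J(X^\circ)\le J(X_0)=O(n)$, Lemma 2(a) shows that $\mathcal E(Y^\circ)=O(1)$. Lemma 9, followed by Lemma 7 applied to $Y^\circ$, gives

$$\frac{J(X^\circ)}n\le\frac{J(\Pi\hat X\Pi)}n\le\mathcal D(\hat X^{1/2})+o_P(1)\le\frac{J(X^\circ)}n+T-\mathcal P(Y^\circ)+o_P(1).\tag{9}$$

The negative part of $T-\mathcal P(Y^\circ)$ is bounded, and by (9) it is $o_P(1)$, so its mean tends to zero. Since $\mathbb ET\le\mathcal P(Y^\circ)+o(1)$, the mean of the positive part also tends to zero. All members of (9) thus agree up to $o_P(1)$, which proves the second claim.

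For any $X\succeq0$, let $\bar X=(X+X^\circ)/2$. The optimality of $X^\circ$, the convexity of the penalty and Lemma 1 give, in turn,

$$J(X)-J(X^\circ)\ge J(X)+J(X^\circ)-2J(\bar X)\ge D(X,\bar X)+D(X^\circ,\bar X)\ge\frac n4\,\delta(X,X^\circ)^2.\tag{10}$$

Hence $\delta(\Pi\hat X\Pi,X^\circ)=o_P(1)$. Finally, $\delta(\hat X,\Pi\hat X\Pi)=o(1)$ by Lemma 9 and (2). ■

The limit shows that no constant multiple of $\Lambda$ constraints is enough to learn the target.

**Corollary 11** *Assume (A1), (A2), $D(X_*,X_0)=O(n)$ and $\liminf\operatorname{err}(X_0)>0$. For an arbitrary sequence $m$, we have $\operatorname{err}(\hat X)\to0$ in probability if and only if $m/\Lambda\to\infty$.*

**Proof** Sufficiency is Theorem 5. For necessity, suppose that along a subsequence $m=O(\Lambda)$ and $\operatorname{err}(\hat X)\to0$ in probability. By Theorem 10, $\operatorname{err}(X^\circ)\to0$. Then (6) gives $\mathbb E_pv_p(X^\circ)^2\to0$.

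The matrix $X^\circ$ is positive definite, since otherwise $J$ would have derivative $-\infty$ in the direction $X_0-X^\circ$. Write $\rho_p=\rho_p(X^\circ)$, and let $s_p$ be $\rho_p$ minus the nearest point of $I_p$. Omitting pairs with $i=j$, stationarity reads

$$\log X_0=\log X^\circ+A,\qquad A=m\,\mathbb E_p\frac{s_p}{r_p\rho_p}z_pz_p^T.$$

Let $A_+$ retain only the terms with $s_p>0$. Since $s_p\le\rho_p$, we have $A\preceq A_+$ and $0\preceq A_+\preceq\mu I$. Monotonicity of the trace exponential and the Golden–Thompson inequality give

$$\operatorname{tr}X_0\le\operatorname{tr}(X^\circ e^{A_+})\le\operatorname{tr}X^\circ+e^\mu\operatorname{tr}(X^\circ A_+).$$

Consequently,

$$D(X^\circ,X_0)=-\operatorname{tr}(X^\circ A)+\operatorname{tr}X_0-\operatorname{tr}X^\circ\le n\mu e^\mu\,\mathbb E_p\big[v_p(X^\circ)\rho_p\big].$$

By Cauchy–Schwarz and (2), this is $o(n)$. Lemma 1 now gives $\operatorname{err}(X_0)\to0$ along the subsequence, a contradiction. ■

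## 6. Discussion

We now apply the results to two families of input kernels, and then note what they do not cover.

### 6.1 Gaussian Kernels

Let $x_1,x_2,\dots$ be independent samples from a bounded density with bounded support in $\mathbb R^d$. Let $(X_0)_{ij}=e^{-|x_i-x_j|^2/2}$; any other fixed bandwidth amounts to rescaling the data. Define

$$m_*=\begin{cases}\log\log n,&d=1,\\ n^{1-1/d}/\log n,&d\ge2.\end{cases}$$

**Theorem 12** *For almost every data sequence, the following statements hold.*

*(a) If $m/m_*\to0$, then $\delta(\hat X,X_0)\to0$ in probability.*

*(b) If $D(X_*,X_0)=O(n)$, then $\mathbb E\operatorname{err}(\hat X)=O(\sqrt{m_*/m})$.*

*(c) If $d\ge2$, then (A1) and (A2) hold and $\Lambda=\Theta(m_*)$, so Theorem 10 and Corollary 11 apply.*

**Proof** We estimate both ends of the spectrum. Decay estimates of this type are well known (see Belkin, 2018), and we derive the ones we need. Let the support lie in $\Omega=[-c,c]^d$ with $c\ge1$. The kernel has features $\psi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. The points are almost surely distinct, so $X_0$ is positive definite.

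*Decay.* At most $k^d$ features have total degree less than $k$. The remaining features contribute at most $(dc^2)^k/k!$ to each diagonal entry of $X_0$. Thus $\theta_j\le(dc^2)^k/k!$ for $j>k^d$, and $h_j\ge c'j^{1/d}\log(j+1)$ for a constant $c'>0$. This proves (A1), and summing $1/h_j$ gives $\Lambda=O(m_*)$. Part (b) follows from Theorem 5.

*The smallest eigenvalue.* Let $P$ have degree less than $k$ in each variable, with $|P|\le1$ on $\Omega$. By Bernstein's inequality, a univariate polynomial of degree less than $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit disk. Applying this in each variable shows that the coefficients of $P$ are at most $3^{dk}$ in absolute value. Hence $e^{-|x|^2/2}P(x)=\sum_\alpha g_\alpha\psi_\alpha(x)$ with $|g|^2\le k^d9^{dk}(k!)^d$. The vector $f$ of values of this function at the data satisfies

$$f^TX_0^{-1}f\le|g|^2\le e^{O(k\log k)}.\tag{11}$$

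Take $k=\lceil n^{1/d}\rceil$. For each $i$, counting dimensions gives such a polynomial $P_i$ with $\sup_\Omega|P_i|=1$ that vanishes at every $x_j$ with $j\ne i$. It can be chosen independently of $x_i$.

The inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial of total degree at most $q$ and a set $A\subseteq\Omega$ of positive measure,

$$\sup_\Omega|P|\le\big(4d|\Omega|/|A|\big)^q\sup_A|P|.$$

With $q=dk$, it shows that $|P_i(x_i)|\le n^{-3q}$ has probability $O(n^{-3})$. By a union bound and Borel–Cantelli, almost surely none of these events occurs once $n$ is large.

The vector $f$ associated with $P_i$ is a multiple of $\boldsymbol e_i$, so (11) gives $(X_0^{-1})_{ii}\le e^{O(k\log n)}$. Summing over $i$ bounds the largest eigenvalue of $X_0^{-1}$, and we obtain

$$L=O(n^{1/d}\log n).$$

For $d\ge2$, it follows that $\Lambda\ge n/L\ge c''m_*$ for some $c''>0$. This proves (c), and Theorem 4 proves (a). For $d=1$, part (a) is proved in Appendix A. ■

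For a concrete comparison, let $f_i=e^{-|x_i|^2/2}$ and $X_*=X_0+ff^T$, with equality constraints $I_p=\{\rho_p(X_*)\}$. Since $f^TX_0^{-1}f\le1$, we have $D_{\ell d}(X_*,X_0)\le1$ and $X_*\preceq2X_0$. Operator monotonicity of the logarithm then gives $D(X_*,X_0)\le n$. By the law of large numbers, $\operatorname{err}(X_0)$ has a positive limit. LogDet learns this rank-one change with vanishing error as soon as $m\to\infty$. In the plane, the von Neumann method does so if and only if $m\gg\sqrt n/\log n$.

### 6.2 Changing the Range Space

Let $K$ be a kernel of fixed rank $r$ whose nonzero eigenvalues are $\Theta(n)$, and let $N$ project onto its null space. Kulis et al. (2009, Section 6.5) suggest the input $X_0=K+\varepsilon N$ as a way to let the learned kernel leave the range of $K$. We assume that $0<\varepsilon\le1$ and, as before, that the diagonal of $X_0$ is at most 1.

For large $n$ we have $L=1+\log(n/\varepsilon)$. By Theorem 4, the von Neumann method learns nothing when $m\log(n/\varepsilon)=o(n)$. In particular, if $\varepsilon$ is only polynomially small, it needs at least on the order of $n/\log n$ constraints. This is so even for targets that the unpadded method learns at a rate independent of $n$. For smaller $\varepsilon$, padding acts as a soft margin on the original low-rank problem.

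**Corollary 13** *Suppose that $\log n\ll\log(1/\varepsilon)\ll n$ and $m\log(1/\varepsilon)=O(n)$. Let $\tilde X$ minimize*

$$\tilde J(X)=D(X,K)+\frac{m\log(1/\varepsilon)}2\,\mathbb E_pv_p(X)^2$$

*over positive semidefinite matrices whose range lies in that of $K$. Then $\delta(\hat X,\tilde X)\to0$ in probability.*

**Proof** We have $L\sim\log(1/\varepsilon)$, $Z_\beta\le r+n\varepsilon^\beta$ and $n/L\le\Lambda\le r+n/L$. Thus (A1) and (A2) hold, and $m=O(\Lambda)$. For large $n$, the projector $\Pi$ of Section 5.2 equals $I-N$. Its diagonal entries are $O(1/n)$, so $r_p=(2+o(1))/L$ uniformly in $p$.

For $X$ with range in that of $K$, we have $D(X,X_0)=D(X,K)+\varepsilon(n-r)$. Hence $J(X)=(1+o(1))\tilde J(X)+o(n)$ uniformly over such $X$. Together with (9), this gives

$$J(\tilde X)\le(1+o(1))J(\Pi\hat X\Pi)+o(n)=J(X^\circ)+n\cdot o_P(1).$$

Now apply (10) and Theorem 10. ■

### 6.3 Limitations of the Analysis

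Theorem 10 requires eigenvalues that decay faster than every power. Suppose instead that $Z_\beta$ is bounded for one $\beta<1$ and that the smallest eigenvalue is at least $n^{-O(1)}$. Then $L=O(\log n)$, and $\theta_j\le1/j$ gives $\Lambda=O(n/\log n)$. Theorems 4 and 5 place the threshold at $n/\log n$, but we do not identify the limit at that scale. Nor do we identify it for the Gaussian kernel on the line.

Our Gaussian results keep the dimension and bandwidth fixed. Apart from Theorem 4, the analysis assumes uniformly sampled pairs.

## 7. Conclusions

In this paper, we have shown that the LogDet and von Neumann divergences respond very differently to unlabeled data. The von Neumann projection spreads a constraint through the matrix $(I-\log(X_0/n))^{-1}$, whose eigenvalues decay slowly even when the input kernel is analytic. Under our spectral conditions, the trace of this matrix determines how many constraints are needed, and its diagonal gives the weights of the contrastive loss that replaces them at the threshold. It remains open to find the corresponding loss for kernels of finite smoothness.

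## Appendix A. The Gaussian Kernel on the Line

We prove Theorem 12(a) for $d=1$. Here Theorem 4 is too weak, and we spread each displacement over many scales.

Write $x=2c\cos\phi$, so that the data have angles $\phi_j\in[\pi/3,2\pi/3]$ with a bounded density. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely for large $n$, every interval of length $\ell\ge n^{-1/4}$ contains $O(n\ell)$ of these angles. Let $S$ be the set of the $s\le2m=o(\log\log n)$ constrained points. With probability $1-O(m^2/\log n)$, their angles are at least $1/\log n$ apart. We work on this event.

Let $k$ range over the integers with $\log^4n\le2^k\le n^{1/4}$, and put $W=\sum_k1/k\sim\log\log n$. The normalized Fejér kernel

$$F_k(t)=\left(\frac{\sin(2^kt/2)}{2^k\sin(t/2)}\right)^2$$

satisfies $0\le F_k\le F_k(0)=1$, and $F_k(t)=O((1+2^k|t|)^{-2})$ for $|t|\le4\pi/3$. For $i\in S$, let $f_{k,i}\in\mathbb R^n$ be the vector of values at the data of the function

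$$e^{(x_i^2-x^2)/2}\big[F_k(\phi-\phi_i)+F_k(\phi+\phi_i)\big].$$

The bracket is a polynomial in $x$ of degree less than $2^k$, bounded by 2 on $[-2c,2c]$. Let $a_i$ be row $i$ of $X_*^{1/2}-X_0^{1/2}$, so that $|a_i|\le\sqrt B+1$, and define $G_k=\sum_{i\in S}f_{k,i}a_i^T$.

By separation, the entries of $\sum_if_{k,i}$ are $O(1)$. By the interval bound, the average entry of each $f_{k,i}$ is $O(2^{-k})$. These facts and (11) give

$$\|G_k\|^2=O(s2^{-k}),\qquad\operatorname{tr}(G_k^TX_0^{-1}G_k)\le e^{O(k2^k)}.$$

Since $h^2e^{-h}$ decreases for $h\ge2$, we have $H^2\preceq t^2I+t^2e^{1-t}nX_0^{-1}$ for every $t\ge2$. Taking $t$ to be a large constant multiple of $k2^k$ yields $\|HG_k\|=O(k2^{k/2}\sqrt s)$. Therefore $\Delta=W^{-1}\sum_kG_k/k$ satisfies

$$\mathcal E(\Delta)\le\frac2{W^2}\sum_{k\le l}\frac{\|HG_k\|\,\|G_l\|}{kl}=O\Big(\frac s{W^2}\sum_l\frac1l\sum_{k\le l}2^{(k-l)/2}\Big)=O(s/W)=o(1).$$

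By separation, for $i\in S$, row $i$ of $\Delta$ differs from $a_i$ by $O(s\log^{-6}n)$. Since $L=O(n\log n)$, the matrix $\Gamma$ that corrects exactly these rows has energy $O(s^3\log^{-11}n)=o(1)$.

The matrix $Y=X_0^{1/2}+\Delta+\Gamma$ agrees with $X_*^{1/2}$ on the rows in $S$, so it is feasible. Moreover, $\mathcal E(Y-X_0^{1/2})=o(1)$, and $\mathcal E(X_0^{1/2})=O(1)$ by Lemma 2(a). Lemma 2(b) gives $\mathcal D(Y)=o(1)$. Hence $D(\hat X,X_0)=o(n)$, and Lemma 1 completes the proof. ■

## References

P. L. Bartlett, A. Montanari, and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 30, 2021.

M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *Proc. COLT*, 2018.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

J. Calder, D. Slepčev, and M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765, 2020.

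D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, volume II. Pitman, 1982.

J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *Proc. ICML*, 2007.

M. M. Dunlop, D. Slepčev, A. M. Stuart, and M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. arXiv:1805.09450, 2018.

R. Hadsell, S. Chopra, and Y. LeCun. Dimensionality reduction by learning an invariant mapping. In *Proc. CVPR*, 2006.

P. Jain, B. Kulis, J. V. Davis, and I. S. Dhillon. Metric and kernel learning using a linear transformation. *Journal of Machine Learning Research*, 13, 2012.

J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 29, 1964.

B. Kulis, M. A. Sustik, and I. S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 10:341–376, 2009.

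G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5:27–72, 2004.

B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In *Advances in Neural Information Processing Systems*, 2009.

J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. *Journal of Functional Analysis*, 18, 1975.

M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

D. Slepčev and M. Thorpe. Analysis of $p$-Laplacian regularization in semi-supervised learning. arXiv:1707.06213, 2017.

K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for online learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

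N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. *Communications in Mathematical Physics*, 347, 2016.
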